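# Sharp Decay Rates for Tightness of the Generalized Empirical Process in $D[0,1]$ under $k$-wise Dependence Conditions

Claude

*Autonomous unpublished manuscript*

We study the generalized empirical process of uniform random variables of which every $k$, for a fixed $k\ge4$, are MTP$_2$, associated, or negatively associated. In the MTP$_2$ case, covariances of order $O(r^{-2})$ give tightness, and for bandwidths tending to zero no bound $\omega_rr^{-2}$ with $\omega_r\to\infty$ does. In the other two cases, for a Lipschitz kernel and bandwidths $n^{-b}$ or $j^{-b}$, $b>0$, the critical decay of the covariances of indicators is $r^{-2-\min\{b,1/2\}}$: a little-$o$ bound suffices and a big-$O$ bound does not. The counterexamples showing this are stationary.

## 1. Introduction

Let $\{U_j\}_{j\ge1}$ be a sequence of random variables (r.v.'s), each uniform on $[0,1]$. For a distribution function (d.f.) $K$ and positive bandwidths $h_{n,j}$, Ziemba [1] introduced the generalized empirical process

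$$\alpha_n(x)=\frac1{\sqrt n}\sum_{j=1}^n\left[K\Big(\frac{x-U_j}{h_{n,j}}\Big)-EK\Big(\frac{x-U_j}{h_{n,j}}\Big)\right].\tag{1}$$

Its main instances are

(i) the standard empirical process, with $K=\mathbf 1_{[0,\infty)}$;

(ii) the kernel-type process, with $h_{n,j}=h_n$ (see [2]);

(iii) the recursive kernel-type process, with $h_{n,j}=h_j$ (see [3]).

We ask how much dependence is compatible with tightness of $\{\alpha_n\}$ in $D[0,1]$ with the $J_1$ topology.

Call a function *increasing* if it is bounded, measurable and coordinatewise nondecreasing. A random vector is *associated* [4] if any two increasing functions of it have nonnegative covariance. It is *negatively associated* (NA) [5] if increasing functions of disjoint sets of coordinates have nonpositive covariance. It is *MTP$_2$* [6] if it has a probability density function (p.d.f.) with $p(u\vee v)p(u\wedge v)\ge p(u)p(v)$. This last property passes to marginals and implies association.

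Put $H_{ij}(x,y)=P(U_i\le x,U_j\le y)-xy$ and

$$\theta_r=\sup_{|i-j|\ge r}|\operatorname{Cov}(U_i,U_j)|,\qquad \gamma_r=\sup_{|i-j|\ge r}\ \sup_{x,y\in[0,1]}|H_{ij}(x,y)|.\tag{2}$$

Hoeffding's identity gives $\theta_r\le\gamma_r$. For an MTP$_2$ pair, $H_{ij}$ is nonnegative and concave in each variable, so that (cf. [7])

$$H_{ij}\le4\operatorname{Cov}(U_i,U_j).\tag{3}$$

Suppose that $\theta_r=O(r^{-a})$. For stationary associated r.v.'s, tightness of the standard process was proved by Yu [8] for $a>7.5$, by Shao and Yu [9] for $a>(3+\sqrt{33})/2$, and by Louhichi [10] for $a>4$. Demichev [11] reached $a>(5+\sqrt{17})/4\approx2.28$ under an additional condition that MTP$_2$ pairs satisfy. Without stationarity, Theorem 3 of [1] states tightness for $a>6$ under association and for $a>2$ under MTP$_2$. Its proof follows the fourth-moment method of Doukhan and Louhichi [12], who obtained tightness for stationary sequences when the covariances between products of indicators of four r.v.'s are $O(r^{-5/2-\nu})$, $\nu>0$.

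That method uses the dependence assumption for only four r.v.'s at a time. Our aim is to find its limits, and those of every argument that uses the assumption for a bounded number of r.v.'s at a time. Call a sequence *$k$-wise* associated, NA or MTP$_2$ if every $k$ of its terms have the property in question. Tightness is the natural question here, since even $k$-wise independence does not imply the central limit theorem [13].

Let $0<\beta\le1/2$ and $\bar h_n=\max_{n/4<j\le n}h_{n,j}$. We shall refer to the following conditions.

A1: either $\beta=1/2$, or $K$ is Lipschitz and $\inf_{n,j}n^\beta h_{n,j}>0$;

A2: $\bar h_n=O(n^{-\beta})$;

A3: $\bar h_n\to0$.

For a Lipschitz kernel and $h_{n,j}=n^{-b}$ or $j^{-b}$, all three hold with $\beta=\min\{b,1/2\}$. The standard process does not depend on the bandwidths and corresponds to $\beta=1/2$. For every $k\ge4$ we prove the following.

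(I) A 4-wise MTP$_2$ sequence with $\theta_r=O(r^{-2})$ gives a tight process. Under A3, tightness can fail for a stationary $k$-wise MTP$_2$ sequence with $\theta_r\le\omega_rr^{-2}$, however slowly $\omega_r\to\infty$ (Theorems 5 and 8).

(II) Under A1, a 4-wise associated or 4-wise NA sequence with $\gamma_r=o(r^{-2-\beta})$ gives a tight process. Under A2, tightness can fail for stationary $k$-wise associated sequences, and for stationary $k$-wise NA sequences, with $\gamma_r\asymp\theta_r\asymp r^{-2-\beta}$ (Theorems 4 and 8).

Thus the exponent 2 of [1] is exactly critical for $k$-wise MTP$_2$ sequences, and the exponent $5/2$ of [12] cannot be lowered. The positive half of (II) with $\beta=1/2$ is essentially that of [12]; our main contribution is the lower bounds. We also show that $a>3$ suffices for 4-wise associated or 4-wise NA sequences. For the standard process, the critical exponent for $\theta_r$ in these two classes therefore lies in $[5/2,3]$. We do not determine it.

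Section 2 contains the basic construction. Sections 3 and 4 turn it into $k$-wise associated, NA and MTP$_2$ sequences. The matching tightness results are in Section 5.

## 2. The Basic Construction

Fix $k\ge4$. We write $V_A=(V_j)_{j\in A}$, and integrals with no measure indicated are Lebesgue integrals over the unit cube. Constants $C$ may depend on $k$, $K$ and the constants in the assumptions.

Let $L_m=2^{d_m}$ be powers of two and $n_m$ be multiples of four, with

$$L_1\ge4,\qquad n_m\ge8L_m^2,\qquad L_{m+1}\ge n_m^3.\tag{4}$$

At sample size $n_m$ we shall hide a spike of height of order $\sqrt{n_m}$ at one of $L_m/2$ places. Part (b) below is the key estimate: increasing functions of $k$ r.v.'s see the spike only at order $1/(L_mn_m^2)$.

**Theorem 1.** *There are stationary, triplewise independent sequences $V^{(0)},V^{(1)},\dots$ and $V$ of uniform r.v.'s, with $V^{(0)}$ i.i.d., which have the following properties for $m\ge1$ and $|A|\le k$.*

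*(a) The sequence $V^{(m)}$ is $4n_m$-dependent. The p.d.f. $p_A^{(m)}$ of $V_A^{(m)}$ is constant on dyadic cubes of side $1/(2L_m)$, satisfies*

$$\sup|p_A^{(m)}-p_A^{(m-1)}|\le CL_m^3n_m^{-2},\tag{5}$$

*and converges uniformly to the p.d.f. $p_A$ of $V_A$. All these p.d.f.'s are bounded by $C$.*

*(b) If $A$ is the disjoint union of $I$ and $J$, and $f(u_I)$, $g(u_J)$ are increasing, then*

$$\Big|\int fg\,(p_A^{(m)}-p_A^{(m-1)})\Big|\le\frac{C}{L_mn_m^2}\|f\|_1\|g\|_1.\tag{6}$$

*(c) Let $W$ be a sequence of uniform r.v.'s, independent of $V$, whose pairs have p.d.f.'s. Using independent coins, put $U_j=V_j$ with probability $\varepsilon>0$ and $U_j=W_j$ otherwise. There is $c_K>0$, depending only on $K$, such that $\{\alpha_n\}$ is not tight if*

$$L_m\bar h_{n_m}\le c_K\quad\text{for all }m.\tag{7}$$

*Proof. Step 1.* We first define a law $\pi_{N,L}$ of signs $\sigma_1,\dots,\sigma_N$, for $N\ge L\ge4$. It cancels pair correlations by mixing biased and balanced configurations, a familiar device in the study of limited independence (see, e.g., [14]).

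Let $s_0\in\{0,1\}$ have the parity of $N$, and let $s$ be the largest integer of that parity with $s\le\sqrt{LN}$. Then $N\ge s\ge\frac12\sqrt{LN}\ge\sqrt N$. Let $\Sigma$ be a symmetric r.v. such that $|\Sigma|=s$ with probability

$$\frac{N-s_0}{s^2-s_0}\in\Big[\frac1{2L},1\Big],\tag{8}$$

and $|\Sigma|=s_0$ otherwise. Given $\Sigma$, choose the signs uniformly among the configurations with sum $\Sigma$. Write $\sigma_T=\prod_{j\in T}\sigma_j$. By symmetry, exchangeability and $E\Sigma^2=N$, we have $E\sigma_T=0$ for $1\le|T|\le3$.

The elementary symmetric polynomials of the signs satisfy $(q+1)e_{q+1}=\Sigma e_q-(N-q+1)e_{q-1}$. By induction, $|e_q|\le(|\Sigma|+\sqrt N)^q$. Hence, for $4\le q=|T|\le k$,

$$|E\sigma_T|=\binom Nq^{-1}|Ee_q|\le CN^{-q}\cdot N(LN)^{q/2-1}\le CLN^{-2}.\tag{9}$$

*Step 2.* We generate the binary digits of all the $V_j$, $j\in\mathbf Z$, one position at a time, identifying the digits $0,1$ with the signs $-1,+1$. Digits in positions other than $d_m+1$, $m\ge1$, are independent and fair.

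Suppose that the first $d_m$ digits are known. They place each $V_j$ in a dyadic interval of length $1/L_m$, which we call a *cell* of level $m$. A cell is *central* if it lies in $[1/4,3/4]$. Mark the integers independently with probability $1/n_m$. A *block* is an interval $(i,i']$ between consecutive marks with $i'-i\le n_m$. The indices of a block whose values lie in a given central cell form a *group*, provided that their number $N$ is at least $n_m/(8L_m)$. Note that $N\ge L_m$.

Draw the digits in position $d_m+1$ from $\pi_{N,L_m}$ on each group, independently. Outside the groups, make them independent and fair. This defines $V$. To obtain $V^{(m)}$, replace all digits after position $d_m+1$ by independent fair ones.

The construction is shift invariant. Attach the randomness used by a group to its least element. Then $V_j^{(m)}$ depends only on independent data attached to sites within distance $n_1+\dots+n_m\le2n_m$ of $j$. So $V^{(m)}$ is $4n_m$-dependent.

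*Step 3.* From now on write $L=L_m$ and $n=n_m$. Let $\sigma_T(u)$ be the product of the signs in position $d_m+1$ of the numbers $u_j$, $j\in T$. Then

$$p_A^{(m)}=p_A^{(m-1)}\Big(1+\sum_{\emptyset\ne T\subset A}b_T\sigma_T\Big),\tag{10}$$

where $b_T$ is the conditional mean of $\sigma_T(V)$ given the cells of $V_A$. Both $b_T$ and $p_A^{(m-1)}$ are constant on dyadic cubes of side $1/L$.

Condition further on the marks and on the cells of all the $V_j$. The mean of $\sigma_T$ then factors over the groups. By Step 1, $b_T$ vanishes unless four of the $u_j$, $j\in T$, lie in one central cell, and $|b_T|\le CL^3n^{-2}$. Since $\sum_mL_m^3n_m^{-2}\le\sum_m1/L_m\le1$, triplewise independence and (a) follow.

*Step 4.* We prove (b). Fix $T$ and a four-element set $Q\subset T$. By symmetry we may assume that $Q\cap I\ne\emptyset$. Let $f_x$ and $g_x$ denote $f$ and $g$ with all their coordinates in $Q$ set equal to $x$, and put $g^*=|g_{1/4}|+|g_{3/4}|$.

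Consider a dyadic cube of side $1/L$ on which the coordinates in $Q$ range over one central cell $[x,x+1/L)$. The integral of $f_xg\sigma_T$ over it is zero, because $f_xg$ does not depend on the coordinates in $Q\cap I$. Therefore

$$\Big|\int_{\rm cube}fg\sigma_T\Big|\le\int_{\rm cube}(f_{x+1/L}-f_x)g^*.$$

The sum of the right sides over all such cubes telescopes to $L^{-4}\|f_{3/4}-f_{1/4}\|_1\|g^*\|_1$.

For $x\in[1/4,3/4]$ we have $\|f_x\|_1\le4^4\|f\|_1$. Indeed, where $f_x\ge0$, we have $|f|\ge|f_x|$ whenever the coordinates in $Q\cap I$ all exceed $x$. Where $f_x<0$, the same holds whenever they are all below $x$. This applies to $g$ as well, so the sum is at most $CL^{-4}\|f\|_1\|g\|_1$. Multiplying by $CL^3n^{-2}$ and summing over $Q$ and $T$ gives (6).

*Step 5.* We turn to (c) and first find a biased group. By pairwise independence, the probability that two of $V_1,\dots,V_n$ share a cell of level $m+1$ is at most $n^2/L_{m+1}\le1/n$. If none do, no later group contains two of them, and their remaining digits are independent and fair. We may thus replace $V$ by $V^{(m)}$ at a cost of $1/n$ in total variation.

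With probability bounded away from zero, there are marks of level $m$ in $(n/4,n/2]$ and in $(3n/4,n]$, but none in $(n/2,3n/4]$. In that case some block $\mathcal B$ satisfies $(n/2,3n/4]\subset\mathcal B\subset(n/4,n]$.

Call a central cell *good* if it contains at least $n/(8L)$ of the values with $n/2<j\le3n/4$, and at most $2n/L$ of those with $1\le j\le n$. By Chebyshev's inequality, a given central cell fails to be good with probability $O(L/n)$. So at least $L/4$ cells are good with probability tending to one.

Each good cell yields a group in $\mathcal B$. By (8), these groups independently have $|\Sigma|\ge\sqrt n/6$ with probability at least $1/(2L)$. Hence, on an event $\Omega_m$ with $\liminf P(\Omega_m)>0$, one of them, say $G$, satisfies

$$G\subset(n/4,n],\qquad|G|\le2n/L,\qquad|\Sigma_G|\ge\sqrt n/6.\tag{11}$$

If there are several, take the one with the leftmost cell.

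*Step 6.* Let $x_0<x_1<x_2$ be the left endpoint, midpoint and right endpoint of that cell. Put $\phi=\mathbf 1_{(x_1,x_2]}-\mathbf 1_{(x_0,x_1]}$ and $\phi_j(u)=\int\phi(u+h_{n,j}y)\,dK(y)$. Then

$$\Lambda:=\alpha_n(x_0)-2\alpha_n(x_1)+\alpha_n(x_2)=\frac1{\sqrt n}\sum_{j=1}^n\Big(\phi_j(U_j)-\int\phi_j\Big).$$

Since $\phi$ has total variation 4, the numbers $\mu_j=L\int\phi\phi_j$ satisfy

$$0\le1-\mu_j\le\int\min\{2,4Lh_{n,j}|y|\}\,dK(y).$$

For $c_K$ small enough, (7) therefore gives $\mu_j\in[1/2,1]$ for $j\in G$.

Let $\mathcal G$ be generated by the marks, the first $d_m$ digits, the values $|\Sigma|$ of all groups of level $m$, the sequence $W$, and the $U_j$ with $j\notin G$. Given $\mathcal G$, the sign $\chi$ of $\Sigma_G$ is fair. Given also the signs $\sigma_j$, $j\in G$, the r.v.'s $\phi_j(U_j)$, $j\in G$, are independent and bounded by 1. Their means are $a_j+\varepsilon\mu_j\sigma_j$, with $a_j$ measurable with respect to $\mathcal G$.

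Given $\mathcal G$ and $\chi$, the signs have mean $\Sigma_G/|G|$ and nonpositive pair covariances. By (11), on $\Omega_m$,

$$E(\Lambda\mid\mathcal G,\chi)=R+\chi\Delta,\qquad\operatorname{Var}(\Lambda\mid\mathcal G,\chi)\le2|G|/n\le4/L,$$

where $R$ and $\Delta\ge\varepsilon/12$ are $\mathcal G$-measurable. For at least one value of $\chi$ we have $|R+\chi\Delta|\ge\Delta$. Writing $w$ for the ordinary modulus of continuity, we obtain

$$\liminf_{m\to\infty}P\big(w(\alpha_{n_m},1/L_m)\ge\varepsilon/48\big)>0.\tag{12}$$

The pairs $(U_i,U_j)$ have p.d.f.'s, so almost surely the jumps of $\alpha_n$ are at most $n^{-1/2}$. The $J_1$ modulus $w'$ thus satisfies $w\le2w'+n^{-1/2}$, and (12) excludes tightness by [15, Theorem 13.2]. □

## 3. Failure of Tightness for $k$-wise Associated and NA Sequences

We now mix $V$ with a sequence whose pair interactions are just strong enough to determine the signs of all the relevant covariances. The following notation will also serve in Section 4.

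Let $t_r>0$ be nonincreasing, with $\sum_{r\ge1}t_r\le1/2$. Let $\Psi$ be increasing on $[0,1)$, with $|\Psi|\le1$ and $\int\Psi=0$. For independent fair signs $\eta_j$ and a fixed choice of $\pm$, put

$$\zeta_j=\eta_j\pm\sum_{r\ge1}t_r\eta_{j-r},\qquad\zeta_T=\prod_{j\in T}\zeta_j,\qquad\Psi_T(u)=\prod_{j\in T}\Psi(u_j).$$

For $i\ne j$, and for disjoint $T,T'$ of size at most $k$,

$$\tfrac12t_{|i-j|}\le\pm\operatorname{Cov}(\zeta_i,\zeta_j)\le\tfrac32t_{|i-j|},\qquad|\operatorname{Cov}(\zeta_T,\zeta_{T'})|\le C\sum_{i\in T,\,j\in T'}t_{|i-j|}.\tag{13}$$

Both estimates use $\sum_st_st_{s+r}\le t_r/2$. For the second, martingale differences bound the covariance by the sum over $s$ of the products of the oscillations of $\zeta_T$ and $\zeta_{T'}$ in $\eta_s$.

Let $0<\tau\le1/2$; no constant $C$ will depend on $\tau$. Given $\zeta$, let the $W_j$ be independent with p.d.f.'s $1+\tau\zeta_j\Psi$. Then $W$ is stationary with uniform marginals. The p.d.f. $q_A$ of $W_A$ is at most $2^{|A|}$, and for disjoint $I,J$,

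$$q_{I\cup J}-q_Iq_J=\sum_{\emptyset\ne T\subset I}\ \sum_{\emptyset\ne T'\subset J}\tau^{|T|+|T'|}\operatorname{Cov}(\zeta_T,\zeta_{T'})\Psi_T\Psi_{T'}.\tag{14}$$

Let $X$ be the mixture of $V$ and $W$ described in Theorem 1(c), with $\varepsilon=\tau^3$. The pair $(X_i,X_j)$ has the p.d.f.

$$1+(1-\tau^3)^2\tau^2\operatorname{Cov}(\zeta_i,\zeta_j)\Psi(u_i)\Psi(u_j).\tag{15}$$

For the rest of this section assume A2, and take $t_r=r^{-2-\beta}/4$ and $\Psi(u)=2u-1$. Choose the parameters in (4) with $\Gamma L_m^{1/\beta}\le n_m\le2\Gamma L_m^{1/\beta}$, where $\Gamma\ge8$ is so large that (7) holds. Then

$$1/(L_mn_m^2)\le Ct_{n_m}.\tag{16}$$

For disjoint $I,J$ with $|I|+|J|\le k$, and increasing $f(u_I)$, $g(u_J)$, define

$$D_if=\int f(u)\Psi(u_i)\,du\ge0,\qquad B(f,g)=\sum_{i\in I,\,j\in J}t_{|i-j|}\,D_if\,D_jg.$$

**Lemma 2.** *We have $|\operatorname{Cov}(f(V_I),g(V_J))|\le CB(f,g)$.*

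*Proof.* Write $\operatorname{Cov}_m$ for the covariance computed with $V^{(m)}$. We bound it uniformly in $m$, by induction on the size of $A=I\cup J$. It vanishes if $|A|\le3$ or if $I$ or $J$ is empty.

An increasing function $\varphi$ of one variable satisfies $\iint|\varphi(u)-\varphi(v)|\,du\,dv=2\int\varphi\Psi$. Changing one coordinate at a time gives $\|f-\int f\|_1\le2\sum_iD_if$. We may assume that $\int f=\int g=0$. Applying (6) to the pairs $(f,g)$, $(f,1)$ and $(1,g)$, and using (16), we get

$$|\operatorname{Cov}_m(f,g)-\operatorname{Cov}_{m-1}(f,g)|\le Ct_{n_m}\sum_{i\in I,\,j\in J}D_if\,D_jg.$$

Let $\ell$ be the largest gap between consecutive elements of $A$. The sum of $t_{n_m}$ over the levels with $4n_m\ge\ell$ is at most $Ct_\ell$. Since $A$ has diameter at most $k\ell$, these levels contribute at most $CB(f,g)$.

As $\operatorname{Cov}_0=0$, it remains to bound $\operatorname{Cov}_m$ when $4n_m<\ell$. The gap then splits $A$ into two sets $A'$, $A''$ which are independent under $V^{(m)}$. With $Z=V_{A''}^{(m)}$,

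$$\operatorname{Cov}_m(f,g)=E\operatorname{Cov}_m(f,g\mid Z)+\operatorname{Cov}_m\big(E(f\mid Z),E(g\mid Z)\big).$$

Apply the induction hypothesis on $A'$ to the first term and on $A''$ to the second. All p.d.f.'s are bounded, $\int f\Psi(u_i)\,du_i\ge0$, and $f,g$ have disjoint arguments. Therefore

$$E[D_if(\cdot,Z)\,D_jg(\cdot,Z)]\le CD_if\,D_jg,\qquad D_iE(f\mid Z=\cdot)\le CD_if,$$

and likewise for $g$. Both terms are thus at most $CB(f,g)$ in modulus. □

We have $|\int f\Psi_T|\le D_if$ for every $i\in T$. So (13) and (14) give, for small $\tau$,

$$\pm\operatorname{Cov}(f(W_I),g(W_J))\ge(\tau^2/2-C\tau^3)B(f,g)\ge\tfrac14\tau^2B(f,g).\tag{17}$$

Let $S\subset I\cup J$ be the set of indices at which $X$ uses $V$. The sets $S\cap I$ and $S\cap J$ are independent. Hence $\operatorname{Cov}(f(X_I),g(X_J))$ is the mean of the covariances given $S$.

For a fixed $S\ne\emptyset$, condition further on $V$. By (17), the conditional covariance has the sign $\pm$. By Lemma 2 and the boundedness of $q$, the covariance of the conditional means is at most $CB(f,g)$ in modulus. Since $P(S\ne\emptyset)\le k\tau^3$, a small enough $\tau$ gives

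$$\pm\operatorname{Cov}(f(X_I),g(X_J))\ge\big[\tfrac14(1-k\tau^3)\tau^2-Ck\tau^3\big]B(f,g)\ge0.\tag{18}$$

With the minus sign, $X$ is therefore $k$-wise NA. With the plus sign one more step is needed, because positive correlation on disjoint sets of coordinates does not imply association [16].

**Lemma 3.** *Suppose that increasing functions of disjoint subfamilies of $X_1,\dots,X_k$ have nonnegative covariance. Suppose also that, given some $Z$, the $X_i$ are independent with laws $\nu_i$ on $[0,1]$ whose d.f.'s $x+e_i(x)$ satisfy $|e_i(x)|\le4x(1-x)$. Independently for each $i$, keep $X_i$ with probability $1/6$, and otherwise replace it by a fresh uniform r.v. Then the resulting vector $U$ is associated.*

*Proof.* Fix increasing $f,g$ on $[0,1]^k$. For laws $M_i$ of the pairs $(u_i,v_i)$, put $\Phi(\{M_i\})=\int f(u)g(v)\,d\bigotimes_iM_i$. By Hoeffding's identity, $\Phi$ does not decrease when one $M_i$ is replaced by a law with the same marginals and a pointwise larger d.f.

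Let $\lambda$ be the uniform law on $[0,1]$ and $\lambda_\Delta$ the uniform law on the diagonal of the square. Put

$$M(\nu,\nu')=\tfrac16\,\nu\otimes\lambda+\tfrac16\,\lambda\otimes\nu'+\tfrac23\lambda_\Delta.$$

Let $\{\nu_i'\}$ be an independent copy of $\{\nu_i\}$. We claim that

$$Ef(U)g(U)\ge E\Phi(\{M(\nu_i,\nu_i)\})\ge E\Phi(\{M(\nu_i,\nu_i')\})\ge Ef(U)\,Eg(U).$$

The first inequality holds because the conditional law of $(U_i,U_i)$ has the largest d.f. among all laws with its marginals.

For the second, expand the product measures and fix all the uniformly distributed coordinates. Each term then compares $E[f(X_I,\cdot)g(X_J,\cdot)]$ with $Ef(X_I,\cdot)\,Eg(X_J,\cdot)$ for some disjoint $I,J$.

For the third, the d.f. of $M(\nu_i,\nu_i')$ exceeds the product of its marginal d.f.'s by

$$\tfrac23(x\wedge y-xy)-\tfrac1{36}e_i(x)e_i'(y)\ge\big(\tfrac23-\tfrac49\big)x(1-x)y(1-y)\ge0.\qquad\square$$

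To apply the lemma, let $Z$ consist of $\zeta$ and all the r.v.'s $V_j\mathbf 1[1/4\le V_j\le3/4]$. The values $V_j$ outside $[1/4,3/4]$ belong to no group. Given $Z$, they are therefore independent and uniform on the complement of that interval.

Thus the $X_j$ are conditionally independent. Each conditional law is a mixture of point masses in $[1/4,3/4]$ and laws with p.d.f. at most 2, and both kinds satisfy the required bound. The resampled sequence is therefore $k$-wise associated. It again has the form required in Theorem 1(c), now with $\varepsilon=\tau^3/6$, and the coefficient in (15) is divided by 36. We have proved the following.

**Theorem 4.** *Let $k\ge4$ and $0<\beta\le1/2$, and assume A2. There are a stationary $k$-wise associated sequence and a stationary $k$-wise NA sequence of uniform r.v.'s for which $\{\alpha_n\}$ is not tight, and whose pairs at lag $r$ have p.d.f.'s*

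$$1\pm c_r(2u-1)(2v-1),\qquad c_r\asymp r^{-2-\beta},$$

*with the plus and the minus sign respectively. In particular, $\gamma_r\asymp\theta_r\asymp r^{-2-\beta}$.*

For $\beta=1/2$, the first sequence has MTP$_2$ pairs and covariance exponent $5/2>2.28$. So association cannot be replaced by $k$-wise association in Demichev's theorem [11], for any $k$. By (22) below, the covariances of products of indicators used in [12] are $O(r^{-5/2})$ for this sequence. Hence one cannot take $\nu=0$ there.

## 4. Failure of Tightness for $k$-wise MTP$_2$ Sequences

Assume A3, and let $0<\omega_r\to\infty$. Put

$$t_r=cr^{-2}\inf_{s\ge1}\omega_s\max\{1,\sqrt{r/s}\}.$$

Then $r^{3/2}t_r$ is nonincreasing, while $r^2t_r$ is nondecreasing and tends to infinity. For small $c>0$ we have $\sum t_r\le1/2$ and $t_r\le\omega_rr^{-2}$. Choose the parameters in (4) successively, with $n_m$ so large that (7) holds and

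$$L_m^7n_m^{-2}\le2^{-m}t_{n_m}.\tag{19}$$

Construct $X$ as in Section 3, with the plus sign and with $\Psi(u)=2\sum_{d\ge1}3^{-d}s_d(u)$, where $s_d(u)=\pm1$ is the $d$th binary digit of $u$. If $u<u'$ lie in different dyadic intervals of length $2^{-d}$, then $\Psi(u')-\Psi(u)\ge2\cdot3^{-d}\ge4^{-d}$.

Fix $A$ with $|A|\le k$, and $i<j$ in $A$. Let $\nabla_i\varphi$ be the increment of $\varphi$ when $u_i$ is changed to $u_i'>u_i$, divided by $\Psi(u_i')-\Psi(u_i)$. The norm

$$\|\varphi\|_*=\sup|\varphi|+\sup|\nabla_i\varphi|+\sup|\nabla_j\varphi|+\sup|\nabla_i\nabla_j\varphi|$$

is submultiplicative, by the product rule for differences. All $O$-terms below refer to this norm. We have $\|\Psi_T\|_*\le4$. Also $\|\varphi\|_*\le CL_m^4\sup|\varphi|$ if $\varphi$ is constant on dyadic cubes of side $1/(2L_m)$. By (5) and (19), for $S\subset A$,

$$p_S^{(m)}-p_S^{(m-1)}=O(2^{-m}t_{n_m}),\qquad p_S=O(1).\tag{20}$$

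Cut $A$ into sets $I\ni i$ and $J\ni j$ at a gap of length $\ell\ge(j-i)/k$, and put $t=t_{j-i}$. The regularity of $t_r$ gives $t_r\le Ct$ for $r\ge\ell/4$. When $4n_m<\ell$, the p.d.f. $p_S^{(m)}$ factors across the gap. Summing (20) over the remaining levels, we obtain

$$p_S-p_{S\cap I}\,p_{S\cap J}=O(t).$$

The p.d.f. of $X_A$ is $\rho_A=E[p_Sq_{A\setminus S}]>0$, where $S$ is again the set of indices using $V$. Recall that $S\cap I$ and $S\cap J$ are independent and that $P(S\ne\emptyset)\le k\tau^3$. With (13) and (14), this gives $\rho_I\rho_J=1+O(\tau)$ and

$$\rho_A-\rho_I\rho_J=\tau^2\sum_{a\in I,\,b\in J}\operatorname{Cov}(\zeta_a,\zeta_b)\Psi(u_a)\Psi(u_b)+O(\tau^3t).$$

The leading term is $O(\tau^2t)$. Expanding the inverse and the logarithm in power series shows that $\log\rho_A-\log\rho_I-\log\rho_J$ has the same expansion. The operator $\nabla_i\nabla_j$ annihilates $\log\rho_I$, $\log\rho_J$ and every term of the sum except $(a,b)=(i,j)$. Hence

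$$\nabla_i\nabla_j\log\rho_A\ge\tau^2t/2-C\tau^3t\ge0$$

for small $\tau$, uniformly in $A$, $i$ and $j$. A positive p.d.f. that is totally positive of order 2 in each pair of variables is MTP$_2$ [6]. Moreover, (15) gives $\theta_r\le t_r$. Theorem 1(c) now yields the following result.

**Theorem 5.** *Let $k\ge4$ and $0<\omega_r\to\infty$, and assume A3. There is a stationary $k$-wise MTP$_2$ sequence of uniform r.v.'s with $\theta_r\le\omega_rr^{-2}$ for which $\{\alpha_n\}$ is not tight.*

In the nonstationary setting of [1, Theorem 3] we can say more. Even for fully MTP$_2$ sequences, no general tightness criterion expressed through $k$-dimensional distributions can go beyond the rate $r^{-2}$.

**Theorem 6.** *Under the assumptions of Theorem 5, there are two nonstationary sequences of uniform r.v.'s with the same $k$-dimensional distributions and with $\theta_r\le\omega_rr^{-2}$. All finite subfamilies of the first are MTP$_2$, and its process (1) is tight. The process (1) of the second is not tight.*

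*Proof.* Fix $L=L_m$; we choose $n=n_m$ below. Let $\mathcal B=(n/4,n]$. Starting from independent fair digits, perform only level $m$ of Step 2 in Section 2, with the single block $\mathcal B$. This gives an exchangeable law $\nu$ on $[0,1]^{\mathcal B}$. By Step 3, its $k$-dimensional p.d.f. is $1+R$, with $\sup|R|\le CL^3n^{-2}$.

The function $R$ belongs to the space $\mathcal S$ of symmetric functions of $k$ variables that are constant on dyadic cubes of side $1/(2L)$. Let $D=\dim\mathcal S$. As $f$ ranges over any nonempty relatively open set of step p.d.f.'s on this grid, the powers $f^{\otimes k}$ span $\mathcal S$. This is because a homogeneous polynomial vanishing on an open cone is zero.

Take a centered step function $\psi$ with strictly increasing values and $|\psi|<1/D$. The p.d.f.'s $f_s=1+s\psi$, $|s|\le D$, have ratios $f_{s+1}/f_s$ with strictly increasing values. Perturb $f_1,\dots,f_D$ in turn so that their $k$th tensor powers form a basis of $\mathcal S$, and reset $f_{-s}=2-f_s$. Small perturbations preserve positivity and the monotonicity of the ratios.

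Write $R=\sum_{s=1}^Dc_sf_s^{\otimes k}$, and put $c_s=0$ for $s<0$. Then $\sum c_s=0$ and $|c_s|\le z:=C_Ln^{-2}$, with $C_L$ independent of $n$. Choose $n$ so large that (4) and (7) hold and $\epsilon_m:=2Dz\le2^{-m}t_n$. The probability laws

$$\mu=(1-\epsilon_m)f_0^{\otimes\mathcal B}+z\sum_{s\ne0}f_s^{\otimes\mathcal B},\qquad\mu'=(1-\epsilon_m)\nu+\sum_{s\ne0}\big(z-(1-\epsilon_m)c_s\big)f_s^{\otimes\mathcal B}$$

have uniform marginals and the same $k$-dimensional distributions. Their covariances between distinct coordinates are at most $\epsilon_m$. By the monotonicity of the ratios, $\mu$ is a marginal of a law that is MTP$_2$ in $(s,u)$, so $\mu$ is MTP$_2$ [6].

Use $\mu$, respectively $\mu'$, independently on the blocks $(n_m/4,n_m]$, and independent uniform r.v.'s elsewhere. Then $\theta_r\le t_r$. Since $\sum\epsilon_m<\infty$, the first sequence can be coupled to agree with an i.i.d. sequence at all but finitely many indices. Its process is therefore tight, by the i.i.d. case of Theorem 8 below. In the second sequence, block $m$ is drawn from $\nu$ with probability $1-\epsilon_m$. Steps 5 and 6 of Section 2, with the deterministic block $\mathcal B$ and $\varepsilon=1$, then give (12). □

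## 5. Tightness under 4-wise Conditions

In this section stationarity is not assumed. In every case considered, each $H_{ij}$ has constant sign and $\sum\theta_r<\infty$. Since $\int_0^1\alpha_n$ is a normalized sum of centered 1-Lipschitz functions of the $U_j$, it has bounded variance. It is therefore enough to control $w(\alpha_n,\cdot)$.

Regard (1) as defined for all real $x$. For dyadic $\delta$, let $a_l$ be the average of $\alpha_n$ over $[l\delta,(l+1)\delta]$, and put

$$M_n(\delta)=E\max_{0\le l\le1/\delta}|a_l-a_{l-1}|.$$

By monotonicity of $K$, on that interval $a_{l-1}-2\sqrt n\delta\le\alpha_n\le a_{l+1}+2\sqrt n\delta$. Also, the average over a dyadic interval differs from the average over its parent by half the difference from its sibling. Chaining these averages and using [15, Theorem 13.2], we see that $\{\alpha_n\}$ is tight provided that, for every $\epsilon>0$,

$$\lim_{\delta_0\to0}\limsup_{n\to\infty}\sum_{\epsilon/\sqrt n\le\delta\le\delta_0}M_n(\delta)=0,\tag{21}$$

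where the sum runs over dyadic $\delta$. From now on $\delta\ge\epsilon/\sqrt n$ is small, and $C$ may depend on $\epsilon$.

We use two known inequalities. The first is Newman's [17]. If $(U_I,U_J)$ is associated or NA, $I\cap J=\emptyset$, and $\tilde f\pm f$, $\tilde g\pm g$ are increasing, then

$$|\operatorname{Cov}(f(U_I),g(U_J))|\le|\operatorname{Cov}(\tilde f(U_I),\tilde g(U_J))|.\tag{22}$$

The second is the expansion of Doukhan and Louhichi [12]. For bounded centered $Y_1,\dots,Y_n$,

$$E\Big(\sum_jY_j\Big)^4\le24\Big(\sum_{i\le j}|EY_iY_j|\Big)^2+24\sum_{i_1\le\dots\le i_4}|c_{\mathbf i}|.\tag{23}$$

Here $c_{\mathbf i}$ is the covariance of the two factors obtained by cutting $Y_{i_1}\cdots Y_{i_4}$ at its largest gap. At most $3n(r+1)^2$ quadruples have largest gap $r$.

*Case 1.* Let the sequence be 4-wise associated or 4-wise NA, with $\gamma_r=o(r^{-2-\beta})$, and assume A1.

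Write $\alpha_n(x+\delta)-\alpha_n(x)=n^{-1/2}\sum Y_j$. Then $E|Y_j|\le2\delta$ and $|Y_j|\le\kappa$, where $\kappa=1$ if $\beta=1/2$ and $\kappa=\min\{1,C\delta n^\beta\}$ otherwise. As a function of $U_j$, each $Y_j$ has total variation at most 2. For a product of $s$ of the $Y_j$, we may take as $\tilde f$ in (22) the sum of their variation functions multiplied by $\kappa^{s-1}$. Across a gap $r$, this gives

$$|EY_iY_j|\le C\min\{\delta,\gamma_r\},\qquad|c_{\mathbf i}|\le C\kappa^2\gamma_r.$$

We have $\sum_r\min\{\delta,\gamma_r\}\le C\delta^{1-1/(2+\beta)}$ and $\sum_{r<n}(r+1)^2\gamma_r=o(n^{1-\beta})$. Each $a_l-a_{l-1}$ is an average of increments of length $\delta$. Summing (23) over $l$ therefore yields

$$M_n(\delta)^4\le C\delta^{\beta/(2+\beta)}+o(1)\frac{\kappa^2}{\delta n^\beta},$$

where $o(1)$ is uniform in $\delta$. For either definition of $\kappa$, the sum of $(\kappa^2/(\delta n^\beta))^{1/4}$ over dyadic $\delta\ge\epsilon/\sqrt n$ is bounded. Thus (21) holds.

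*Case 2.* Let the sequence be 4-wise MTP$_2$, with $\theta_r=O(r^{-2})$. By (3), also $\gamma_r=O(r^{-2})$. Away from the endpoints of $[0,1]$, total positivity gives a multiplicative covariance bound.

**Lemma 7.** *Let $(U_I,U_J)$ be MTP$_2$, where $I,J$ are disjoint and $|I|+|J|\le4$. Let $H_{ij}\le\gamma$ for $i\in I$, $j\in J$. Suppose that $0<\eta<1/2$ and $z:=4\gamma\eta^{-4}\le1/2$. Then, for all boxes $F\subset(\eta,1-\eta]^I$ and $G\subset(\eta,1-\eta]^J$,*

$$|\operatorname{Cov}(\mathbf 1_F(U_I),\mathbf 1_G(U_J))|\le Cz\,P(U_I\in F)P(U_J\in G).$$

*Proof.* We may assume that both probabilities are positive. Put

$$\varrho(F,G)=\frac{P(U_I\in F,U_J\in G)}{P(U_I\in F)P(U_J\in G)}.$$

Let $F_-=[0,\eta]^I$ and $F_+=(1-\eta,1]^I$, and define $G_\pm$ likewise. By association, these boxes have probabilities at least $\eta^{|I|}$ and $\eta^{|J|}$ respectively. By (22), the four numbers $\varrho(F_\pm,G_\pm)$ then lie in $[1-z,1+z]$.

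An MTP$_2$ law satisfies $P(\mathcal A\vee\mathcal A')P(\mathcal A\wedge\mathcal A')\ge P(\mathcal A)P(\mathcal A')$ for boxes $\mathcal A,\mathcal A'$ [6]. Taking $\mathcal A=F\times G_+$ and $\mathcal A'=F_+\times[0,1]^J$ gives $\varrho(F,G_+)\le\varrho(F_+,G_+)$. In the same way $\varrho(F,G_+)\ge\varrho(F_-,G_+)$. By symmetry, all of $\varrho(F,G_\pm)$ and $\varrho(F_\pm,G)$ lie in $[1-z,1+z]$. Two more applications of the same inequality give

$$\frac{\varrho(F,G_+)\varrho(F_+,G)}{\varrho(F_+,G_+)}\le\varrho(F,G)\le\frac{\varrho(F,G_+)\varrho(F_-,G)}{\varrho(F_-,G_+)}.$$

Hence $|\varrho(F,G)-1|\le Cz$. □

The difference $a_l-a_{l-1}$ is an average, over $v\in[0,1]$ and over $y$ with d.f. $K$, of the normalized centered sums of the indicators

$$\mathbf 1\big[(l+v-1)\delta<U_j+h_{n,j}y\le(l+v)\delta\big].$$

Fix $v$ and $y$, and put $\eta=\delta^{1/8}$. Split each indicator into three parts, according to whether $U_j$ lies in $[0,\eta]$, $(\eta,1-\eta]$ or $(1-\eta,1]$. We treat the parts separately, denoting the centered terms by $Y_{j,l}$ each time.

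For the middle part, a product of the $Y_{j,l}$ is a linear combination, with bounded coefficients, of a constant and of indicators of boxes with probability at most $\delta$. Every covariance in (23) is thus at most $C\delta$ in modulus. By Lemma 7, it is at most $C\delta^2\eta^{-4}r^{-2}$ across a gap $r\ge C\eta^{-2}$. Using $1/n\le\delta^2/\epsilon^2$, we get

$$\sum_lE\Big(n^{-1/2}\sum_jY_{j,l}\Big)^4\le C\big(\delta\eta^{-4}+n^{-1}\eta^{-6}\big)\le C\delta^{1/2}.$$

For either outer part we use second moments. The sum $\sum_l|EY_{i,l}Y_{j,l}|$ is at most $\eta$. Moreover, with $r=|i-j|\ge1$, the function $H_{ij}(\cdot,u)$ is concave with values in $[0,\gamma_r]$. Its slope at $x$ is therefore at most $\gamma_r/\min\{x,1-x\}$ in modulus, uniformly in $u$. Summing over consecutive intervals of length $\delta$ shows that the same sum is also at most $C\gamma_r\log(1/\delta)$. Hence

$$\sum_lE\Big(n^{-1/2}\sum_jY_{j,l}\Big)^2\le C\sum_{r\ge0}\min\Big\{\eta,\frac{\log(1/\delta)}{(r+1)^2}\Big\}\le C\sqrt{\eta\log(1/\delta)}.$$

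These bounds are uniform in $v$ and $y$. They give $M_n(\delta)\le C\delta^{1/40}$, and (21) follows.

*Case 3.* Let the sequence be 4-wise associated or 4-wise NA, with $\theta_r=O(r^{-a})$ for some $a>3$.

Consider the tent functions $\Lambda_l^\delta(u)=(1-|u/\delta-l|)_+$, $l\in\mathbf Z$. The difference $a_l-a_{l-1}$ is the average over $y$ of $n^{-1/2}\sum_jY_{j,l}$, where $Y_{j,l}$ is now the centered version of $\Lambda_l^\delta(U_j+h_{n,j}y)$. Fix $y$. The tents sum to 1, and the moduli of their derivatives sum to $2/\delta$. By (22) and Hoeffding's identity, each covariance in (23) across a gap $r$, taken in modulus and summed over $l$, is at most

$$C\min\{1,\theta_r\delta^{-2}\}.\tag{24}$$

Put $v_l=n^{-1}\sum_{i\le j}|EY_{i,l}Y_{j,l}|$. Then $v_l\le C\sum_r\min\{\delta,\theta_r\delta^{-2}\}\le C\delta^{1-3/a}$.

Next we show that $\sum_l|EY_{i,l}Y_{j,l}|\le Cs$, where $s=\theta_{|i-j|}^{1/3}$. If $s\le\delta$, this follows from (24). If $s>\delta$, the products of the means contribute at most $\delta$, while

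$$\sum_l\Lambda_l^\delta(u)\Lambda_l^\delta(u')\le\mathbf 1[|u-u'|\le2s]\le\sum_{|l-l'|\le4}\Lambda_l^s(u)\Lambda_{l'}^s(u').$$

By Hoeffding's identity, the last sum evaluated at the shifted r.v.'s has mean at most $C(s+\theta_{|i-j|}s^{-2})\le Cs$. It follows that $\sum_lv_l\le C\sum_r\theta_r^{1/3}\le C$. Now (23) and (24) give

$$M_n(\delta)^4\le C\big(\delta^{1-3/a}+n^{-1}\delta^{-6/a}\big)\le C\delta^{1-3/a},$$

and (21) holds again. We collect the three cases.

**Theorem 8.** *Let $\{U_j\}_{j\ge1}$ be uniform r.v.'s, not necessarily stationary. The process (1) is tight in $D[0,1]$ in each of the following cases:*

*(a) the sequence is 4-wise associated or 4-wise NA, A1 holds, and $\gamma_r=o(r^{-2-\beta})$;*

*(b) the sequence is 4-wise MTP$_2$ and $\theta_r=O(r^{-2})$;*

*(c) the sequence is 4-wise associated or 4-wise NA, and $\theta_r=O(r^{-a})$ for some $a>3$.*

*In (b) and (c), the d.f. $K$ and the bandwidths are arbitrary.*

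Parts (a) and (b) are sharp by Theorems 4 and 5. As far as tightness is concerned, part (c) improves on the exponents 6 in [1] and 4 in [10].

Part (b) also closes a gap in the MTP$_2$ case of [1, Theorem 3]. For $2<a<3$, estimate (75) of that paper has the remainder $n^{2-a}$, which meets the tightness criterion used there only when $a>5/2$. That argument relies only on the association of four r.v.'s and on (3). By Theorem 4, these two properties do not imply tightness at $a=5/2$. The stated range $a>2$ is nevertheless correct, and by (b) it extends to $a=2$.

## References

[1] M. Ziemba, "Tightness criterion and weak convergence for the generalized empirical process in $D[0,1]$," *ISRN Probability and Statistics*, vol. 2013, Article ID 543723, 2013.

[2] Z. Cai and G. G. Roussas, "Weak convergence for smooth estimator of a distribution function under negative association," *Stochastic Analysis and Applications*, vol. 17, pp. 145–168, 1999.

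[3] Y. Li, C. Wei, and S. Yang, "The recursive kernel distribution function estimator based on negatively and positively associated sequences," *Communications in Statistics*, vol. 39, pp. 3585–3595, 2010.

[4] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Annals of Mathematical Statistics*, vol. 38, pp. 1466–1474, 1967.

[5] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *The Annals of Statistics*, vol. 11, pp. 286–295, 1983.

[6] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions," *Journal of Multivariate Analysis*, vol. 10, pp. 467–498, 1980.

[7] P. Matuła, "A note on some inequalities for certain classes of positively dependent random variables," *Probability and Mathematical Statistics*, vol. 24, pp. 17–26, 2004.

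[8] H. Yu, "A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences," *Probability Theory and Related Fields*, vol. 95, pp. 357–370, 1993.

[9] Q. M. Shao and H. Yu, "Weak convergence for weighted empirical processes of dependent sequences," *The Annals of Probability*, vol. 24, pp. 2098–2127, 1996.

[10] S. Louhichi, "Weak convergence for empirical processes of associated sequences," *Annales de l'Institut Henri Poincaré*, vol. 36, pp. 547–567, 2000.

[11] V. Demichev, "On the invariance principle for empirical processes of associated sequences," arXiv:1509.07602, 2015.

[12] P. Doukhan and S. Louhichi, "A new weak dependence condition and applications to moment inequalities," *Stochastic Processes and their Applications*, vol. 84, pp. 313–342, 1999.

[13] R. C. Bradley and A. R. Pruss, "A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem," *Stochastic Processes and their Applications*, vol. 119, pp. 3300–3318, 2009.

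[14] S. Narayanan, "Pairwise independent random walks can be slightly unbounded," arXiv:1807.04910, 2018.

[15] P. Billingsley, *Convergence of Probability Measures*, 2nd edition, John Wiley & Sons, New York, 1999.

[16] N. Weininger, "Positive correlation for increasing events with disjoint dependencies does not imply positive correlation for all increasing events," *Electronic Communications in Probability*, vol. 8, pp. 99–101, 2003.

[17] C. M. Newman, "Asymptotic independence and limit theorems for positively and negatively dependent random variables," in *Inequalities in Statistics and Probability*, Y. L. Tong, Ed., pp. 127–140, Institute of Mathematical Statistics, Hayward, 1984.
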